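# Communication via Sensing with Identical Robots: The Price of Anonymity at Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—In communication via sensing, a device writes a message into its own motion and a remote sensor reads it. We ask how much a swarm of identical robots can convey when the sensor sees all positions exactly but cannot tell which robot is which. One encoder steers the robots on a large grid of dimension $d\le3$ under an average cost constraint. The moves form a finite symmetric set, with symmetric costs, that includes resting and the unit steps. We determine the leading term of the capacity lost per robot and per step as the density $\rho$ tends to zero. In the plane it is $2\pi\sqrt{\det\Sigma}\,\rho/\log(1/\rho)$, where $\Sigma$ is the step covariance of an optimal lone robot. On the line it is $\pi^2\Sigma\rho^2/6$. In space it is $\kappa\rho/2$, where $\kappa$ is the value of a two-robot variational problem. These are the ground-state energy laws of a dilute Bose gas. For $d\le2$ they persist when the sensor cannot resolve nearby robots, and independent copies of the optimal lone robot lose more by an unbounded factor.

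## I. Introduction

Kazemi, Duman, and Gündüz [1] recently proposed using a radar or a camera as a communication receiver. In their leading example, a robot without a radio encodes data in its location. Robots often work in fleets of identical units, and a radar then sees only an unlabeled set of points. How much capacity is lost because the receiver does not know who is who?

The question leads to a step that is a preliminary simplification in [1]. If several actions produce the same state transition, the channel is *pruned* by keeping the cheapest one. For a swarm, these parallel actions are the matchings between two consecutive sets of positions. Pruning therefore couples robots that have no physical interaction. We show that, to leading order at low density, the coupling has the same effect as a short-range repulsion between bosons.

The capacity of a noiseless constrained channel is the logarithm of a Perron eigenvalue [2], and [3] extends this to cost constraints. The single-letter upper bound of [1] also allows noise. For a swarm, these expressions involve a number of states that is exponential in the number of robots, and they do not reveal the dependence on density. Position signaling by a single agent is studied further in [4]. In [5], anonymous robots carry symbols between two vertices of a graph by traveling in formation. In [6], identical tokens lose information through random reordering in a timing channel. We know of no earlier result on the capacity per robot of a sensed swarm at a given density.

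The closest mathematical results concern the dilute Bose gas. Its energy per particle is of order $\rho^2$ on the line [7], $\rho/\log(1/\rho)$ in the plane [8], [9], and $\rho$ in space [10], [11]. Those results treat Schrödinger operators with pair potentials. They do not apply here, since time is discrete, all robots move at once, and the interaction is a many-body weight on transitions that involves a permanent. We borrow the division into cubes from [9], [11] and the use of pair-correlated trial functions from [10]. The link between scattering and the volume swept by a random path is also classical [12]. In place of the operator inequalities of [9], [11], our converse uses a hereditary property of pruning.

In this paper, we prove upper and lower capacity bounds that agree in the leading term of the loss. Section II gives the model and the main theorem. Sections III and IV prove the two bounds, Section V treats nearest-neighbor moves, and Section VI concludes.

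## II. System Model

There are $m$ robots on the grid $\{1,\dots,L\}^d$, where $d\in\{1,2,3\}$. At each time, one encoder selects a move $x\in\mathcal X$ for every robot. Robots may share a cell but may not leave the grid. The set $\mathcal X=-\mathcal X\subset\mathbb Z^d$ is finite and contains $0$ and the unit vectors. A move costs $k(x)=k(-x)\ge0$, and the average cost per robot and per step is at most $\Gamma>\min_x k(x)$. Logarithms are natural, $|\cdot|$ is the maximum norm on vectors, and $r=\max_{x\in\mathcal X}|x|$.

When the positions are $s=(s_1,\dots,s_m)$, the sensor reports the multiset $[s]$. The multisets are the states of an irreducible noiseless channel. After pruning, the cost $K(A,B)$ of a transition is the least total cost of moves that take $A$ to $B$, and is infinite if there are none. We write $C_{m,L}(\Gamma)$ for the capacity per robot and per step.

A lone robot on $\mathbb Z^d$ has capacity
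$$C_1(\Gamma)=\min_{\beta\ge0}F_1(\beta),\qquad F_1(\beta)=\beta\Gamma+\log Z_\beta,\qquad Z_\beta=\sum_{x\in\mathcal X}e^{-\beta k(x)}.$$
The minimizer $\beta^*$ is unique. Put $P_\beta(x)=e^{-\beta k(x)}/Z_\beta$ on $\mathcal X$, and zero elsewhere. The optimal lone robot takes independent steps with law $P=P_{\beta^*}$. Their covariance matrix is denoted by $\Sigma$.

Let $s!$ be the product of the factorials of the occupation numbers of $[s]$. For a feasible labeled transition $s\to s'$, define the *pruning factor*
$$w(s,s')=\sqrt{s!\,s'!}\;\frac{\max_\pi\prod_iP(s'_{\pi(i)}-s_i)}{\sum_\pi\prod_iP(s'_{\pi(i)}-s_i)},\tag{1}$$
where $\pi$ runs over permutations. Permuting robots that start in a common cell, or that end in one, does not change a product. The denominator thus has at least $\max(s!,s'!)$ maximal terms, so $w\le1$. If all robots start more than $2r$ apart, then $w=1$.

Let $\mathcal F$ be the set of functions $f:\mathbb Z^d\to[0,1]$ that equal $1$ outside a finite set. For $f\in\mathcal F$, define
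$$\mathcal E(f)=\sum_{y\in\mathbb Z^d}\sum_{x_1,x_2}P(x_1)P(x_2)\Big[\tfrac12\big(f(y)-f(y')\big)^2+(1-w)f(y)f(y')\Big],\tag{2}$$
where $y'=y+x_1-x_2$ and $w=w\big((y,0),(y+x_1,x_2)\big)$.

For $d=3$, let $\kappa=\inf_{f\in\mathcal F}\mathcal E(f)$. This constant is positive. By transience, the gradient part of (2) is at least a positive constant times $\max_y(1-f(y))^2$. The other part is at least a positive constant times $f(0)f(e_1)$, since $w=1/\sqrt2$ when two robots in one cell separate.

**Theorem 1.** *Fix $d,\mathcal X,k,\Gamma$ as above. Let $C^+(\rho)$ and $C^-(\rho)$ be the upper and lower limits of $C_{m,L}(\Gamma)$ as $L\to\infty$ with $m=\lfloor\rho L^d\rfloor$. As $\rho\to0$,*
$$C^\pm(\rho)=C_1(\Gamma)-(1+o(1))\,\Delta(\rho),\qquad
\Delta(\rho)=\begin{cases}\pi^2\Sigma\,\rho^2/6,&d=1,\\[2pt] 2\pi\sqrt{\det\Sigma}\;\rho/\log(1/\rho),&d=2,\\[2pt] \kappa\rho/2,&d=3.\end{cases}$$

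## III. Upper Bound on the Capacity

In this section, $c$ denotes constants that depend only on $d,\mathcal X,k,\Gamma$.

### A. Problem Formulation

Let $T(A,B)=e^{-\beta K(A,B)}/Z_\beta^m$ on feasible transitions, and zero otherwise. Let $\lambda_{m,L}(\beta)$ be its spectral radius, and put $E_{m,L}(\beta)=-\frac1m\log\lambda_{m,L}(\beta)$. The capacity of a noiseless constrained channel is the largest entropy rate of a stationary Markov chain that meets the cost constraint. In dual form [3], this gives
$$C_{m,L}(\Gamma)=\inf_{\beta\ge0}\big\{F_1(\beta)-E_{m,L}(\beta)\big\}.\tag{3}$$
The expression in braces is convex in $\beta$. For an upper bound, it suffices to bound $E_{m,L}(\beta^*)$ from below.

We also use the symmetric matrix on labeled positions
$$M(s,s')=w(s,s')\prod_iP(s_i'-s_i).$$
The sum of $\prod_iP(s'_i-s_i)$ over all $s'$ with $[s']=B$ is the denominator in (1) divided by $B!$. The numerator of the fraction in (1) is $T([s],B)$. This proves the case $N=1$ of
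$$\sum_{s':[s']=B}M^N(s,s')=\sqrt{s!/B!}\;T^N([s],B),\tag{4}$$
and the general case follows by iteration. Comparing row sums shows that $M$ and $T$ have the same spectral radius when restricted to any finite set of multisets. These facts, and Lemma 1 below, hold for every $\beta$ with $P_\beta$ in place of $P$.

### B. $N$-Letter Upper Bound

Consider $j$ labeled robots that start at $s\in(\mathbb Z^d)^j$ and make $N$ steps on the unbounded lattice. Fix an order on $\mathcal X$. Order the $N\times j$ arrays of moves by total cost. Break ties lexicographically, reading by time first and by robot index second. Call an array *canonical* if it is the smallest one that produces its sequence of multisets from $s$. Let $q_N(s)$ be the probability that an array with independent entries of law $P$ is canonical.

**Lemma 1.** *The restriction of a canonical array to any subset of the robots and any time interval is canonical. Moreover,*
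$$\lambda_{m,L}^N\le\max_s q_N(s),\qquad q_N(s)\le\prod_{G}q_N(s_G),\tag{5}$$
*where the maximum is over positions in the grid and $G$ runs over the groups of any partition of the robots.*

*Proof.* Suppose that a restriction is not canonical, and replace it by its canonical version. At the end of the interval, the affected robots occupy the same multiset as before. Their later moves can therefore be reassigned among them so that the observations, and the cost outside the interval, stay the same. Either the total cost decreases, or it is unchanged and the first altered entry decreases. Hence the original array was not canonical.

The second inequality in (5) now follows from the independence of the groups. For the first, note that each feasible sequence $A_0=[s],A_1,\dots,A_N$ has exactly one canonical array. Its cost is $\sum_iK(A_{i-1},A_i)$, because optimal matchings can be concatenated. Thus $q_N(s)=\sum_BT^N([s],B)$ on $\mathbb Z^d$, which is at least the corresponding row sum on the grid. ∎

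In particular, $E_{m,L}(\beta)\ge0$.

### C. Two Robots

We use two standard random walk facts. First, Fourier inversion shows that the law $P^{*u}$ of $u$ steps satisfies
$$P^{*u}(v)\le cu^{-d/2},\qquad |P^{*u}(v+y)-P^{*u}(v)|\le c|y|u^{-(d+1)/2}.\tag{6}$$
Second, let $D_u$ be the difference of two independent walks, with $D_0=0$. Its step covariance is $2\Sigma$. For $d=2$, the number $R_\tau$ of sites that it visits by time $\tau$ satisfies $\mathbb ER_\tau\sim4\pi\sqrt{\det\Sigma}\,\tau/\log\tau$ [13], [14, Ch. 4].

Put $\varphi_\tau(y)=1-q_\tau(y,0)$ and
$$\gamma_\tau=4\pi\sqrt{\det\Sigma}/\log\tau\quad(d=2),\qquad\gamma_\tau=\kappa\quad(d=3).$$

**Lemma 2.** *As $\tau\to\infty$:*

*(a) if $d\le2$, then $q_\tau(y,0)\to0$ for every $y$;*

*(b) if $d\in\{2,3\}$, then $\sum_y\varphi_\tau(y)\ge(1-o(1))\tau\gamma_\tau$.*

*Proof.* (a) By recurrence, the two robots share a cell infinitely often. Each time, with probability $\frac12(1-\sum_xP(x)^2)>0$, the next move of robot 1 comes later in the order than that of robot 2. That step is then not canonical, and Lemma 1 applies.

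(b) Let $d=2$. For fixed $t$, apply the strong Markov property at the first time the robots share a cell. With Lemma 1, this gives
$$\sum_y\varphi_\tau(y)\ge\big(1-q_t(0,0)\big)\,\mathbb ER_{\tau-t}.$$
Let $\tau\to\infty$ and then $t\to\infty$, using (a).

Let $d=3$, and let $Q(y,y')$ be the kernel that $M$ induces on the difference of two positions. It is symmetric and substochastic. Since $f^2-1$ has finite support, expanding (2) gives $\mathcal E(f)=\langle f,f-Qf\rangle$ for $f\in\mathcal F$. The functions $f_u=Q^u\mathbf 1$ belong to $\mathcal F$ and decrease with $u$. With $v=\mathbf 1-Q\mathbf 1\ge0$, we have $f_u-f_{u+1}=Q^uv$. Therefore
$$\sum_y(f_u-f_{u+1})(y)=\langle f_u,v\rangle\ge\langle f_{2u},v\rangle=\langle f_u,Q^uv\rangle=\mathcal E(f_u)\ge\kappa.$$
It follows that $\sum_y(1-f_\tau(y))\ge\tau\kappa$. By (4), $q_\tau(y,0)\le f_\tau(y)+(\sqrt2-1)Q^\tau(y,0)$. Since $\sum_yQ^\tau(y,0)\le1$, we obtain $\sum_y\varphi_\tau(y)\ge\tau\kappa-1$. ∎

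We also need upper estimates for $d\in\{2,3\}$. Two robots that always stay more than $2r$ apart admit only one labeling. Hence $\varphi_\tau(y)\le\Pr(y\in U_\tau)$, where
$$U_\tau=\{y:\ |y+D_u|\le2r\text{ for some }u\le\tau\}.$$
We have $\#U_\tau\le cR_\tau$ and $R_\tau\le\tau+1$. The strong Markov property at first visits gives $\mathbb ER_\tau^2\le2(\mathbb ER_\tau)^2$. Consequently,
$$\mathbb E(\#U_\tau)^2\le c(\tau\gamma_\tau)^2,\qquad\sum_y|y|\varphi_\tau(y)\le c\,\tau^{3/2}\gamma_\tau.\tag{7}$$
The second bound follows from the first by the Cauchy–Schwarz inequality and $\mathbb E\max_{u\le\tau}|D_u|^2\le c\tau$.

### D. A Bounded Number of Robots

Let $\nu=3$ if $d=1$, and $\nu=2$ otherwise.

**Lemma 3.** *For each $\epsilon>0$ there is an integer $n$ with the following property. For every large $\ell$, there is an $N$ such that any $j\le3n$ robots starting in a cube of side $\ell$ satisfy*
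$$-\frac1N\log q_N(s)\ge\Delta(\ell^{-d})\,(j^\nu-\epsilon n^\nu).\tag{8}$$

*Proof.* Fix a small $\eta>0$ such that $1/\eta$ is an integer. It suffices to prove (8) with $c\eta$ in place of $\epsilon$.

*Case $d\in\{2,3\}$.* Set
$$n=\eta^{-7},\qquad\tau=\lfloor\eta^{18}\ell^2\rfloor,\qquad\tau'=\lceil(1+\eta)\tau\rceil,\qquad N=\eta^{-15}\tau'.$$
Consider the time windows $[i\tau',i\tau'+\tau]$ with $\eta^{-14}\le i<\eta^{-15}$. For large $\ell$, their total length is at least $(1-3\eta)N$. They are separated by at least $\eta\tau$ steps, and each starts at a time $u\in[\eta^4\ell^2,2\eta^3\ell^2]$.

For each pair of robots and each window, call it a *bad event* if the corresponding restriction is not canonical. By Lemma 1, $1-q_N(s)$ is at least the probability of the union of the bad events.

In a window that starts at time $u$, the probabilities of the bad events add up to
$$\sum_{a<b}\sum_y\varphi_\tau(y)P^{*2u}(y-s_a+s_b)\ \ge\ \Big(\sum_y\varphi_\tau(y)\Big)\sum_{a<b}P^{*2u}(s_a-s_b)-\frac{c\eta n^2\tau\gamma_\tau}{\ell^d}.\tag{9}$$
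Here we used (6), (7), and $\tau^{1/2}u^{-(d+1)/2}\le\eta\ell^{-d}$.

Let $\omega(v)=\sum_aP^{*u}(v-s_a)$. By Chebyshev's inequality, $\omega$ has mass at least $(1-c\eta)j$ within distance $\eta\ell$ of the cube. The Cauchy–Schwarz inequality and (6) give
$$2\sum_{a<b}P^{*2u}(s_a-s_b)=\sum_v\omega(v)^2-jP^{*2u}(0)\ge\frac{(1-c\eta)j^2-cj\eta^{-6}}{\ell^d}\ge\frac{j^2-c\eta n^2}{\ell^d}.$$
Insert this and Lemma 2(b) into (9), and sum over the windows. The probabilities of all bad events add up to at least
$$\frac{N\gamma_\tau}{2\ell^d}\,(j^2-c\eta n^2).\tag{10}$$

Next, put $\theta=\tau\gamma_\tau\ell^{-d}$, which tends to zero as $\ell\to\infty$. We claim that two distinct bad events occur together with probability $O(\theta^2)$, where the constant may depend on $\eta$.

- Suppose that the windows differ. By (6) and (7), the earlier event has probability $O(\theta)$. Given the history up to the end of its window, the later event has probability at most $c(\eta\tau)^{-d/2}\,\mathbb E\#U_\tau=O(\theta)$.
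- Suppose that the window is the same. Each pair contains a robot that is not in the other pair. The two differences at time $u$ thus have joint probabilities at most $cu^{-d}$, and they are independent of the moves in the window. By Cauchy–Schwarz, the intersection has probability at most $cu^{-d}\,\mathbb E(\#U_\tau)^2=O(\theta^2)$.

The number of bad events is bounded in terms of $\eta$, and $N\gamma_\tau\ell^{-d}\ge\theta$. By Bonferroni's inequality, (10) is therefore a lower bound on $1-q_N(s)$ for large $\ell$, after increasing $c$. Since $-\log q\ge1-q$ and $\gamma_\tau/(2\ell^d)\sim\Delta(\ell^{-d})$, this proves (8).

*Case $d=1$.* Let $n$ be large, $\delta=1/(\eta n^2)$, and $N=\lfloor\delta\ell^2/\Sigma\rfloor$. Two robots cannot change order without coming within distance $2r$. For fixed $t$, Lemma 1 and the strong Markov property give
$$q_N(s)\le\Pr(\text{the walks keep their order up to time }N-t)+j^2\max_{|y|\le2r}q_t(y,0).$$
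Let $\ell\to\infty$ and then $t\to\infty$. Donsker's theorem and Lemma 2(a) yield $\limsup_\ell\max_sq_N(s)\le\zeta_j$. Here $\zeta_j$ is the supremum, over starting points in $[0,1]$, of the probability that $j$ independent standard Brownian motions do not meet by time $\delta$.

The probability that one of them leaves $(-\eta,1+\eta)$ is at most $4je^{-\eta^3n^2/2}$. If none leaves and no two meet, the ordered vector of positions stays in
$$\Omega=\{-\eta<v_1<\dots<v_j<1+\eta\}.$$
The Dirichlet eigenfunctions of $\Omega$ are determinants of sines. The lowest eigenvalue of $-\frac12\nabla^2$ is therefore
$$\mu=\frac{\pi^2(1^2+\dots+j^2)}{2(1+2\eta)^2}\ge\frac{\pi^2j^3}{6(1+2\eta)^2}.\tag{11}$$
At time $n^{-2}$, the density of the killed process has squared $L^2$ norm at most $(n/\sqrt{4\pi})^j$. Afterward, the norm decays at rate at least $\mu$. Since $\Omega$ has volume $(1+2\eta)^j/j!$ and $n^j/j!\le e^n$, the Cauchy–Schwarz inequality gives
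$$\zeta_j\le e^{n/2-(1-\eta)\delta\mu}+4je^{-\eta^3n^2/2}.$$
For $j\le3n$ we have $\delta\mu\le cn/\eta$, so the first term is the larger one when $n$ is large. As $n=\delta\eta n^3$, we get $-\log\zeta_j\ge\delta\frac{\pi^2}{6}(j^3-c\eta n^3)$. Dividing by $N$ proves (8). ∎

### E. Low-Density Upper Bound

Fix $\epsilon\in(0,1)$, take $n$ from Lemma 3, and let $\ell=\lceil(n/\rho)^{1/d}\rceil$ with $\rho$ small. Cover the grid by $\lceil L/\ell\rceil^d$ disjoint cubes of side $\ell$. Given $s$, split the robots in each cube into full groups of size $3n$ and one smaller, possibly empty, group.

For a full group, $j^\nu-\epsilon n^\nu\ge\nu n^{\nu-1}j$. For the smaller group, convexity gives
$$j^\nu-\epsilon n^\nu\ge\nu n^{\nu-1}j-(\nu-1+\epsilon)n^\nu.$$
Combining these with (5) and (8), we obtain
$$E_{m,L}(\beta^*)\ge\Delta(\ell^{-d})\Big[\nu n^{\nu-1}-(\nu-1+\epsilon)n^\nu\frac{\lceil L/\ell\rceil^d}{m}\Big].$$
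As $L\to\infty$, the last fraction tends to a limit that is at most $1/n$. By (3),
$$C^+(\rho)\le C_1(\Gamma)-(1-\epsilon)n^{\nu-1}\Delta(\ell^{-d}).$$
For fixed $n$, we have $n^{\nu-1}\Delta(\ell^{-d})\sim\Delta(\rho)$ as $\rho\to0$. This proves the upper bound in Theorem 1.

## IV. Lower Bound on the Capacity

### A. Robots Confined to a Cube

**Lemma 4.** *Fix $\epsilon>0$ and $R\ge2r$. There is a compact interval $I$, which is a neighborhood of $\beta^*$ in $[0,\infty)$, with the following property. For every small $\rho$, there are $n,\ell$ with $n/\ell^d>\rho$ and*
$$E_{n,\ell}(\beta)\le(1+\epsilon)\Delta(\rho)\quad\text{for all }\beta\in I.$$
*For $d\le2$, this remains true if the robots must stay more than $R$ away from each other and from the faces of the cube.*

*Proof.* It suffices to obtain the factor $1+O(\epsilon)$. Once $n$ is chosen, we take $\ell=\lfloor(n/\rho)^{1/d}\rfloor-1$, so that $n/\ell^d\sim\rho$. Since $M$ is symmetric, every nonzero $\psi$ supported in the cube gives
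$$1-\lambda_{n,\ell}\le\frac{\langle\psi,\psi-M\psi\rangle}{\langle\psi,\psi\rangle}.\tag{12}$$
We first work at $\beta^*$.

*Case $d=1$.* Fix a large $n$. Let $\psi(s)=\Psi(s/\ell)$, where $\Psi$ is smooth and compactly supported in $\{0<v_1<\dots<v_n<1\}$. For large $\ell$, the separation requirement holds and $w=1$ on the support. By Taylor's formula, the right side of (12) is
$$\frac{\Sigma}{2\ell^2}\Big(\frac{\|\nabla\Psi\|_2^2}{\|\Psi\|_2^2}+o(1)\Big).$$
As in (11), the infimum of this quotient is $\pi^2(1^2+\dots+n^2)$. Dividing by $n$ gives the claim when $n$ is large enough.

*Case $d\in\{2,3\}$.* Choose a smooth $G\ge0$, compactly supported in $(0,1)^d$, with $\int G^2=1$ and $\max G^2<1+\epsilon$. Let $g(v)$ be proportional to $G(v/\ell)$, with $\sum_vg(v)^2=1$. For large $\ell$,
$$g^2\le(1+\epsilon)\ell^{-d},\qquad\|g^2-g\,(P*g)\|_1=O(\ell^{-2}).\tag{13}$$
The second estimate follows from Taylor's formula and the symmetry of $P$. For $f\in\mathcal F$, put
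$$J(s)=\min_{a<b}f(s_a-s_b),\qquad\psi(s)=J(s)\prod_ag(s_a).$$
A union bound gives
$$\langle\psi,\psi\rangle\ge1-(1+\epsilon)n^2\ell^{-d}\,\#\{f\ne1\}.\tag{14}$$

Let $W(s,s')=\prod_ag(s_a)P(s_a'-s_a)g(s_a')$. By symmetry,
$$\begin{aligned}\langle\psi,\psi-M\psi\rangle={}&\sum_sJ(s)^2\Big[\prod_ag(s_a)^2-\prod_ag(s_a)(P*g)(s_a)\Big]\\&+\sum_{s,s'}W(s,s')\Big[\tfrac12\big(J(s)-J(s')\big)^2+(1-w)J(s)J(s')\Big].\end{aligned}\tag{15}$$
The first sum is $O(n\ell^{-2})$ by (13), since both $g^2$ and $g\,(P*g)$ have mass at most one.

In the second sum, consider the configurations $s$ in which some robot has two others within distance $2r$. Their total $W$-mass is $O(n^3\ell^{-2d})$, and the bracket is bounded.

In every other configuration, only disjoint pairs can be interchanged or share a cell. Then (1) factors into its two-robot versions $w_{ab}$, so $1-w\le\sum_{a<b}(1-w_{ab})$. Because $J$ is a minimum, we also have $J(s)\le f(s_a-s_b)$ and
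$$\big(J(s)-J(s')\big)^2\le\sum_{a<b}\big(f(s_a-s_b)-f(s'_a-s'_b)\big)^2.$$
The second bracket in (15) is thus at most the sum over pairs of the bracket in (2). By (13), each pair contributes at most $(1+\epsilon)^2\ell^{-d}\mathcal E(f)$. Hence
$$\frac1n\langle\psi,\psi-M\psi\rangle\le(1+\epsilon)^2\frac{n}{2\ell^d}\,\mathcal E(f)+O(\ell^{-2}+\rho^2).\tag{16}$$

For $d=3$, fix $f$ with $\mathcal E(f)\le(1+\epsilon)\kappa$ and take $n=\lceil\rho^{-3/4}\rceil$. Then $\ell^{-2}=O(\rho^{7/6})$, and (14) is $1-O(\rho^{1/4})$.

For $d=2$, take $n=\lceil\log^2(1/\rho)\rceil$, $b=\rho^{-1/2}/n$, and
$$f(y)=\min\Big\{1,\ \frac{\log^+\big(\|\Sigma^{-1/2}y\|_2/b_0\big)}{\log b}\Big\}.$$
The constant $b_0$ is chosen so that $f(y)=0$ for $|y|\le R$. This enforces the separation and removes the second term of (2). Comparing the remaining sum with an integral gives
$$\mathcal E(f)\sim\int\nabla f^{\mathsf T}\Sigma\,\nabla f=\frac{2\pi\sqrt{\det\Sigma}}{\log b}\sim\frac{4\pi\sqrt{\det\Sigma}}{\log(1/\rho)}.$$
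Here $\ell^{-2}=O(\rho/\log^2(1/\rho))$, and (14) is $1-O(1/n)$.

In both dimensions, (16) is at most $(1+O(\epsilon))\Delta(\rho)$, and $n\Delta(\rho)\to0$. Thus $\lambda_{n,\ell}\to1$, so $-\log\lambda_{n,\ell}\sim1-\lambda_{n,\ell}$, and (12) gives the claim at $\beta^*$.

Finally, keep $\psi$ fixed and let $\beta$ vary in a small interval $I$. All error terms are uniform on $I$, and the leading term grows by at most a factor $1+\epsilon$. For $d=1$, this follows from continuity of the variance. For $d=2$, it holds because $P_\beta/P\to1$ uniformly on $\mathcal X$ as $\beta\to\beta^*$. For $d=3$, $\mathcal E(f)$ is a fixed finite sum that is continuous in $\beta$. ∎

### B. Low-Density Lower Bound

Since $n/\ell^d>\rho$, a large grid contains more than $m/n$ disjoint cubes of side $\ell$. Confine $n$ robots to each of $\lfloor m/n\rfloor$ cubes, and let the remaining robots rest in another. On these states, $T$ dominates the tensor product of the matrices of the cubes. Therefore $\lambda_{m,L}\ge\lambda_{n,\ell}^{\lfloor m/n\rfloor}P_\beta(0)^n$. For small $\rho$ and large $L$, it follows that
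$$0\le E_{m,L}(\beta)\le(1+2\epsilon)\Delta(\rho),\qquad\beta\in I.$$

At each endpoint of $I$ other than $\beta^*$, the value of $F_1$ exceeds $F_1(\beta^*)$ by a fixed amount. For small $\rho$, the convex function in (3) is thus larger at these endpoints than at $\beta^*$, so its infimum is attained in $I$. Hence $C^-(\rho)\ge C_1(\Gamma)-(1+2\epsilon)\Delta(\rho)$. This completes the proof of Theorem 1. ∎

### C. Limited Resolution and Independent Robots

**Corollary 1.** *Let $d\le2$ and fix $R$. Theorem 1 holds for every memoryless sensor whose output law depends only on $[s]$ and which reports $[s]$ correctly whenever all robots are more than $R$ apart.*

*Proof.* The upper bound follows from data processing. For the lower bound, restrict $T$ to the separated configurations. By Lemma 4, the argument of Section IV-B still applies. The duality behind (3) then gives a stationary Markov chain on these configurations with the required entropy rate and cost. This chain is a mixture of finitely many irreducible chains, on each of which the sensor is exact. The encoder time-shares among them, using a bounded number of steps to pass from one to the next. ∎

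**Proposition 1.** *Let the robots start uniformly and attempt independent moves of law $P$, resting whenever a move would leave the grid. As $L\to\infty$, the upper limit of their information rate per robot is at most*
$$C_1(\Gamma)-\frac{\log2}{2}\Big(1-\sum_xP(x)^2\Big)\rho e^{-\rho}.$$

*Proof.* The rate is at most the entropy of the next observation given the current one. The next observation is determined by the multisets of moves attempted from each cell. A cell with $j$ robots contributes at most $jH(P)=jC_1(\Gamma)$. A cell with two robots contributes at most $2H(P)-(1-\sum_xP(x)^2)\log2$. The expected number of such cells, divided by $m$, tends to $\rho e^{-\rho}/2$. ∎

Compared with these independent walks, coordination therefore reduces the loss by a factor of order at least $\log(1/\rho)$ in the plane, and at least $1/\rho$ on the line.

## V. An Example: Nearest-Neighbor Moves

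Suppose that a robot may rest for free or move to an adjacent cell at unit cost. For $0<\Gamma\le2d/(2d+1)$, we have $P(0)=1-\Gamma$, and $\Sigma$ is $\Gamma/d$ times the identity. With $H_b$ the binary entropy, Theorem 1 becomes
$$C^\pm(\rho)=H_b(\Gamma)+\Gamma\log(2d)-(1+o(1))\times\begin{cases}\pi^2\Gamma\rho^2/6,&d=1,\\ \pi\Gamma\rho/\log(1/\rho),&d=2,\\ \kappa\rho/2,&d=3.\end{cases}$$

For $d=3$, we can evaluate $\kappa$ at small budgets. When exactly one of two robots moves, $w=1/\sqrt2$ if they share a cell before or after the step, and $w=1$ otherwise. These terms of (2) add up to $2\Gamma(1-\Gamma)\mathcal E_0(f)$, where
$$\mathcal E_0(f)=\frac16\sum_{\text{edges }\{y,y'\}}\big[f(y)^2+f(y')^2-2w\,f(y)f(y')\big].$$
The other terms are nonnegative and total $O(\Gamma^2)(1+\mathcal E_0(f))$.

By convexity and symmetry, we may assume that $f$ takes a common value $a$ at the six neighbors of the origin. The best value at the origin is then $a/\sqrt2$, and the six edges there contribute $a^2/2$.

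Give each lattice edge conductance $1/6$. The resistance from the origin to infinity is Watson's constant $G_0=1.51638\ldots$ [15], and the six edges at the origin account for a resistance of $1$. The infimum of the contribution of the other edges is thus $(1-a)^2/(G_0-1)$. Minimizing over $a$ gives $\inf\mathcal E_0=1/(1+G_0)$, so
$$\frac\kappa2=\frac{\Gamma}{1+G_0}+O(\Gamma^2),\qquad\frac1{1+G_0}\approx0.397.$$
By Proposition 1, the corresponding coefficient for independent robots is at least $\log2\approx0.693$.

## VI. Conclusions

We determined the leading capacity loss caused by anonymity for a dilute, jointly controlled swarm with symmetric moves in one, two, and three dimensions. The loss arises entirely from pruning, and it follows the energy laws of a dilute Bose gas. On the line and in the plane, it depends on the moves and their costs only through the step covariance of an optimal lone robot. There it is attained by codes that keep the robots apart. In space, it depends on the details of two-robot encounters through $\kappa$. Our results assume that well-separated robots are located exactly, and the effect of position noise on these laws remains open.
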